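# Approximation Algorithms for Linear Fractional-Multiplicative Problems of Low Rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization over a polytope of a sum or a product of $p$ linear ratios with positive denominators. The numerators may have any sign in a sum, and are nonnegative in a product. Let $r\le p$ be the dimension of the space spanned by the denominators (sum) or by the numerators (product). We give an approximation scheme that is fully polynomial for fixed $r$, even when $p$ is part of the input. Up to logarithmic factors, its running time grows with the accuracy as $\varepsilon^{-(r-1)/2}$. The error is at most $\varepsilon$ times the range of the objective and, for nonnegative numerators, also at most $\varepsilon$ times the optimal value. Unless P = NP, the second guarantee cannot be extended to sums with arbitrary signs, even for $p=2$.

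KEYWORDS: Fractional Programming, Multiplicative Programming, Approximation Schemes, Low Rank

## 1 Introduction

The subject of this paper is the Linear Fractional-Multiplicative Programming (LFMP) problem

$$
\min\ f(x)=\Lambda_{i=1}^p\frac{N_i(x)}{D_i(x)},\qquad x\in P=\{x\in\mathbb R^n:\ Ax\ge b,\ x\ge0\},\tag{1}
$$

where $\Lambda\in\{\sum,\prod\}$, $N_i(x)=c_ix+c_{0i}$ and $D_i(x)=d_ix+d_{0i}$. The data are integers of absolute value at most $\theta\ge2$. We write $|I|$ for the input length and set $L=\lceil(n+1)\log_2((n+1)\theta)\rceil$. Two subclasses have received much attention:

- linear sum-of-ratios problems, where $\Lambda=\sum$ (see the survey [15]);
- linear multiplicative problems, where $\Lambda=\prod$ and all $D_i\equiv1$.

Both are NP-hard for $p=2$ [12]. Except in Section 5.1, we work under the following assumption.

**Assumption 1** *$P$ is nonempty and bounded, and every $D_i$ is positive on $P$. If $\Lambda=\prod$, every $N_i$ is nonnegative on $P$.*

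Let $f_*$ and $f^*$ be the minimum and the maximum of $f$ over $P$. Two notions of approximation are in use.

**Definition 1** *Let $\varepsilon\in(0,1]$. A point $\tilde x\in P$ is* $\varepsilon$-approximate in value *if $f(\tilde x)-f_*\le\varepsilon f_*$ (for $f\ge0$ on $P$). It is* $\varepsilon$-approximate in range *if $f(\tilde x)-f_*\le\varepsilon(f^*-f_*)$.*

Depetrini and Locatelli [6, Theorem 3] gave a Fully Polynomial Time Approximation Scheme (FPTAS) in value for fixed $p$ and positive numerators. It solves $O((L/\varepsilon)^p)$ linear programs. They extended it to nonnegative numerators and left sums with arbitrary signs open, expecting an FPTAS to exist [6, Section 5.3]. Later work has widened the class of objectives or feasible sets, or removed one dimension from the grid [7, 10, 14, 16, 19]. These schemes need a fixed number of ratios, or a monotone function of a fixed number of linear forms. To our knowledge, the best published exponent of $1/\varepsilon$ in an FPTAS for (1) with general fixed $p$ is $p-1$.

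Schemes for approximation in range are known for quadratic objectives with few negative eigenvalues or low rank [5, 17], and for polynomials in fixed dimension [4, 9]. We know of none for (1). The obstacle is cancellation. For example, both terms of $x-\theta x/(\theta+x)$ vary by about $1$ on $[0,1]$, while the function varies by only $1/(\theta+1)$. Approximating each ratio separately is therefore not enough.

We measure the difficulty of (1) by the following parameter.

**Definition 2** *The* key functions *are $K_i=D_i$ if $\Lambda=\sum$, and $K_i=N_i$ if $\Lambda=\prod$. The* rank *$r\le p$ of (1) is the dimension of the space of affine functions spanned by $K_1,\dots,K_p$.*

We disregard the case $r=0$, in which $f\equiv0$. The other $p$ affine functions may have any rank, so $f$ can depend on all $n$ variables even when $r=2$.

Under Assumption 1, we give a deterministic algorithm (Theorem 1) with running time

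$$
\left(\frac{O(p^{11}L)}{\sqrt\varepsilon}\right)^{r-1}\mathrm{poly}\bigl(|I|,\log(1/\varepsilon)\bigr).
$$

It improves on [6, Theorem 3] in four respects:

- only $r$ has to be fixed, and the number of ratios is unrestricted;
- the exponent of $1/\varepsilon$ falls from $p$ to $(r-1)/2$;
- for nonnegative numerators, the output is $\varepsilon$-approximate both in value and in range;
- sums with numerators of arbitrary sign are approximated in range.

The first two improvements also hold for the unbounded feasible regions allowed in [6]. We further show that sums with arbitrary signs admit no constant-factor approximation in value unless P = NP. This settles the question of [6] for both notions in Definition 1.

Several of our tools are classical: the Charnes–Cooper transformation [3], geometric grids as in [6, 14], Markov's inequality on convex sets [2, 18], barycentric spanners [1], and Minty's parametrization of monotone sets [13]. Square-root rates from second-order error bounds go back at least to Vavasis [17], and our hardness proof adapts a construction of Matsui [12]. The main new step is a search in a space of dimension at most $2(r-1)$ whose errors are controlled by the range of $f$ itself. We show that only an essentially $(r-1)$-dimensional part of this space needs to be visited.

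Section 2 reformulates the problem and splits it into well-conditioned parts. Section 3 describes the algorithm, and Section 4 proves its correctness and complexity. Section 5 treats unbounded regions, maximization and the hardness result.

## 2 A projective reformulation

By Cramer's rule, the coordinates of a vertex of $P$ are fractions with a common denominator, and all the integers involved are at most $(n\theta)^n$. Hence

$$
2^{-L}\le D_i\le2^L,\qquad |N_i|\le2^L\qquad\text{on }P.\tag{2}
$$

Moreover, each of $N_1,\dots,N_p,\sum_iN_i$ that is positive on $P$ is at least $2^{-L}$ there. Apart from being polynomial in $|I|$, these are the only properties of $L$ that we use.

We first remove two easy cases. If $p=1$, the problem is a linear program [3]. If all numerators are nonnegative, then $f_*=0$ exactly when $\sum_iN_i$ (sum) or some $N_i$ (product) vanishes at a point of $P$, and linear programming finds such a point. So we assume that $p\ge2$, and that $f_*>0$ when the numerators are nonnegative. In a product, all $N_i$ are then positive.

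Our goal is an error of at most $\varepsilon\Delta$, where

$$
\Delta=\begin{cases}\min\{f_*,\,f^*-f_*\}&\text{if all }N_i\ge0\text{ on }P,\\ f^*-f_*&\text{otherwise.}\end{cases}
$$

If $\Delta=0$, then $f$ is constant and any feasible point will do.

**Observation 1** *There is an integer $J$, given by a fixed polynomial in $|I|$, such that $\Delta=0$ or $2^{-J}\le\Delta\le2^J$.*

**Proof.** By (2), $|f|\le2^{2pL}$. For nonnegative numerators we also have $f_*\ge2^{-2pL}$. It remains to bound $f^*-f_*$ from below when $f$ is not constant.

Let $x^0,\dots,x^d$ be affinely independent vertices spanning the affine hull of $P$. The polynomial $(f-f(x^0))\prod_iD_i$ has degree at most $p$ and is not identically zero on this hull. It is therefore nonzero at one of the points

$$
x=x^0+\sum_{j=1}^d\frac{m_j}{pd}(x^j-x^0)\in P,\qquad m_j\in\{0,\dots,p\}.
$$

For this point, $f(x)-f(x^0)$ is a nonzero rational number of polynomial size. □

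We now regard $N_i$, $D_i$ and $K_i$ as linear forms in $\xi=(z,\tau)\in\mathbb R^{n+1}$, for instance $N_i(\xi)=c_iz+c_{0i}\tau$. Since $P$ is bounded, the map $x\mapsto(x,1)/K_1(x)$ is a bijection from $P$ onto the polytope

$$
\Omega=\{(z,\tau):\ Az\ge\tau b,\ z\ge0,\ \tau\ge0,\ K_1(z,\tau)=1\}.
$$

It preserves every ratio, so we may minimize $f$ over $\Omega$. There, all $K_i$ and $D_i$ lie in $[2^{-2L},2^{2L}]$.

Complete $K_1$ to a basis of the span of the key functions, and let $Y:\mathbb R^{n+1}\to\mathbb R^{r-1}$ collect the added forms. On the hyperplane $K_1=1$, each $K_i$ is an affine function of $Y\xi$.

Set $\gamma=1+1/p$, so that $2\le\gamma^p\le e$. Call $(j_1,\dots,j_p)\in\mathbb Z^p$ *attained* if some $\xi\in\Omega$ satisfies $\gamma^{j_i}\le K_i(\xi)<\gamma^{j_i+1}$ for all $i$. Each attained vector defines a *cell*

$$
C=\{\xi\in\Omega:\ \gamma^{j_i}\le K_i(\xi)\le\gamma^{j_i+1},\ i=1,\dots,p\}.
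$$

The cells cover $\Omega$.

**Observation 2** *There are at most $(6p^2L)^{r-1}$ cells. They can be listed in time $(6p^2L)^{r-1}\mathrm{poly}(|I|)$.*

**Proof.** Attained vectors satisfy $|j_i|\le2pL$. Each is determined by the membership of $Y\xi$ in $H=p(4pL+1)$ closed half-spaces $K_i\ge\gamma^j$ of $\mathbb R^{r-1}$.

Choose one point for each membership pattern and shift the boundaries slightly outwards. The chosen points then lie in distinct open regions of an arrangement of at most $H$ hyperplanes. Such an arrangement has at most $(H+1)^{r-1}\le(6p^2L)^{r-1}$ regions [11, Section 6.1].

The same bound holds for the attained prefixes $(j_1,\dots,j_i)$. We extend these one entry at a time, testing each of the $4pL+1$ extensions by a linear program. □

Next we shrink each cell $C$ to a polytope $Q\subseteq C$.

- For a sum in which some numerator takes a negative value on $P$, let $Q=C$.
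- For a sum with nonnegative numerators, let $\sigma=\sum_iN_i/\gamma^{j_i}$ and $Q=\{\xi\in C:\sigma(\xi)\le2\min_C\sigma\}$.
- For a product, let $\lambda$ be the concave piecewise linear function with nodes $\lambda(\gamma^j)=j$, $|j|\le2pL$. Put $\Phi=\sum_i\lambda(D_i)$ and $Q=\{\xi\in C:\Phi(\xi)\ge\max_C\Phi-2p\}$.

In each case, linear programming gives a rational description of $Q$ of polynomial size. In the last case it uses $p$ auxiliary variables. Write

$$
E=\prod_iD_i,\qquad f_Q=\min_Qf,\qquad\omega=\max_Qf-f_Q.
$$

**Observation 3** *The polytope $Q$ contains every minimizer of $f$ over $C$, and $\max_QE\le21\min_QE$. If $\Lambda=\prod$, the same inequality holds for $\prod_iN_i$. If $C$ contains a global minimizer, then $\omega\le55\Delta$.*

**Proof.** The product $\prod_iK_i$ varies on $C$ by a factor of at most $\gamma^p\le e$, and $\omega\le f^*-f_*$ always holds. This covers the first case.

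In the second case, $f\le\sigma\le2f$ on $C$. So the minimizers of $f$ over $C$ belong to $Q$, and $f\le4\min_Cf$ on $Q$.

In the third case, $\log_\gamma E-p\le\Phi\le\log_\gamma E$. A minimizer $\xi$ of $f$ over $C$ satisfies $E(\xi)\ge\gamma^{-p}\max_CE$, and so it belongs to $Q$. On $Q$ we have

$$
\max_C\Phi-2p\le\log_\gamma E\le\max_C\Phi+p.
$$

Thus $E$ varies on $Q$ by a factor of at most $e^3<21$, and $f$ by a factor of at most $e^4<55$. □

The following lemma deals with cancellation: it bounds the derivatives of $f$ by its range on $Q$. Let

$$
B=Q-Q,\qquad\mu=4p^2,\qquad Q^+=Q+\frac1{50\mu}B,
$$

and let $\partial_u$ denote the derivative along the vector $u$.

**Lemma 1** *All $D_i$ are positive on $Q^+$. At every point of $Q^+$ and for all $u,u'\in B$,*

$$
|\partial_uf|,\ |\partial_u\partial_{u'}f|\le2\cdot10^5\mu^2\omega,\qquad\sum_i\frac{|D_i(u)|}{D_i}\le45\mu p.
$$

*If $\Lambda=\prod$, the statements about the $D_i$ also hold for the $N_i$.*

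**Proof.** Markov's inequality [2] states that a polynomial $q$ of degree at most $p$ satisfies $\max_{[0,1]}|q'|\le2p^2\max_{[0,1]}|q|$.

Let $G$ be a polynomial of degree at most $p$ with $|G|\le1$ on $Q$. For $\xi,\xi',\xi''\in Q$, Markov's inequality on the segments $[\xi,\xi']$ and $[\xi,\xi'']$ gives $|\partial_{\xi'-\xi''}G(\xi)|\le\mu$. By iteration, every $j$-th derivative of $G$ along vectors of $B$ is at most $\mu^j$ in absolute value on $Q$.

By Taylor expansion, these derivatives are at most $e^{1/50}\mu^j$ on $Q^+$. The expansion also shows that $G$ changes by at most $e^{1/50}-1$ between $\xi\in Q$ and $\xi+u/(50\mu)$.

Normalize $E$ so that $1\le E\le21$ on $Q$. Then, on $Q^+$,

$$
E\ge1-21(e^{1/50}-1)\ge\tfrac12,
$$

and the $j$-th derivatives of $E$ are bounded by $22\mu^j$. Since $Q^+$ is connected, every $D_i$ remains positive on it.

Let $\phi=f-f_Q$. The function $\phi E$ is a polynomial of degree at most $p$, bounded by $21\omega$ on $Q$. Its $j$-th derivatives are thus bounded by $22\omega\mu^j$ on $Q^+$, including for $j=0$. The product rule now gives, in turn,

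$$
|\phi|\le44\omega,\qquad|\partial_u\phi|\le44\mu\omega(1+44)=1980\mu\omega,
$$

$$
|\partial_u\partial_{u'}\phi|\le44\mu^2\omega(1+2\cdot1980+44)<2\cdot10^5\mu^2\omega\quad(\omega>0),
$$

and all three quantities vanish if $\omega=0$. Finally,

$$
\sum_i\left(\frac{D_i(u)}{D_i}\right)^2=\left(\frac{\partial_uE}{E}\right)^2-\frac{\partial_u^2E}{E}\le(44^2+44)\mu^2\le(45\mu)^2.
$$

For a product, the argument for $E$ applies equally to $\prod_iN_i$. □

We need coordinates adapted to $Q$. Let $k\le r-1$ be the dimension of $Y(B)$. We compute $s_1,\dots,s_k\in B$ such that the $Ys_j$ form a basis of the span of $Y(B)$ in which all points of $Y(B)$ have coordinates in $[-2,2]$.

This is done by the exchange method of [1]. Start with any basis obtained from basic solutions of linear programs over $B$. Whenever a linear program finds a basic solution $u\in B$ such that the $j$-th coordinate of $Yu$ exceeds $2$ in absolute value, replace $s_j$ by $u$. Each exchange at least doubles the absolute determinant of the basis, taken in $k$ fixed independent coordinates. This determinant is always a nonzero rational of polynomial size, so there are polynomially many exchanges.

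Fix a vertex $\xi^0$ of $Q$. For $\xi$ in the affine hull of $Q$, let $y(\xi)\in\mathbb R^k$ be the coordinate vector of $Y(\xi-\xi^0)$. With $S=(s_1,\dots,s_k)$ we have

$$
y(Q)\subseteq[-2,2]^k,\qquad y(\xi+St)=y(\xi)+t,\qquad St\in\|t\|_1B.\tag{3}
$$

A *fiber* is a set $\{\xi\in Q^+:y(\xi)=\bar y\}$. All key functions are constant on a fiber.

**Lemma 2** *If $s\in B$ and $|\alpha|\le1/(225\mu p)$, then $f+\alpha\,\partial_sf$ is convex on every fiber. If $\Lambda=\sum$, it is affine on every fiber.*

**Proof.** For a sum, $\partial_sf=\sum_i\bigl(N_i(s)/D_i-N_iD_i(s)/D_i^2\bigr)$. Both $f$ and $\partial_sf$ are affine when the $D_i$ are constant.

For a product, let $u$ be a direction within a fiber, and put $t_i=D_i(u)/D_i$ and $T=\sum_it_i$. Then $\partial_u^2f=f\,(T^2+\sum_it_i^2)\ge0$, and

$$
0\le\partial_u^2\left(\frac f{D_j}\right)=\frac f{D_j}\Bigl((T+t_j)^2+t_j^2+\sum_it_i^2\Bigr)\le\frac{4\,\partial_u^2f}{D_j}.
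$$

We have

$$
\partial_sf=f\sum_i\frac{N_i(s)}{N_i}-\sum_jD_j(s)\frac f{D_j},
$$

and the $N_i$ are constant on the fiber. Lemma 1 therefore gives $|\partial_u^2\partial_sf|\le(1+4)\,45\mu p\;\partial_u^2f$, which proves the claim. □

## 3 An ε-approximation algorithm

Fix a polytope $Q$ as above, with $k\ge1$, and a number $W>0$, which is a guess for an upper bound on $\omega$. Define

$$
M=2\cdot10^5k\mu^2W,\qquad v(\xi)=\frac1M\bigl(\partial_{s_1}f(\xi),\dots,\partial_{s_k}f(\xi)\bigr).
$$

Let $h_0$ be the largest power of $2$ not exceeding $1/(1800p^4)$. Since $k\le p$,

$$
2kh_0\le\frac1{225\mu p},\qquad kh_0\le\frac1{50\mu}.\tag{4}
$$

For $\bar y\in\mathbb R^k$, let $\pi_{\bar y}(\xi)=\xi-S(y(\xi)-\bar y)$. If $\xi\in Q$ and $\|y(\xi)-\bar y\|_\infty\le h_0$, then (3) and (4) show that $\pi_{\bar y}(\xi)$ belongs to the fiber over $\bar y$.

**Observation 4** *Suppose that $W\ge\omega$. Let $\xi\in Q$ and $t=y(\xi)-\bar y$, with $\|t\|_\infty\le h_0$. Then $\|v(\xi)\|_\infty\le1$, and*

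$$
\|v(\xi)-v(\pi_{\bar y}\xi)\|_\infty\le\|t\|_1/k,\tag{5}
$$

$$
\bigl|f(\xi)-f(\pi_{\bar y}\xi)-Mv(\pi_{\bar y}\xi)\cdot t\bigr|\le\tfrac12M\|t\|_2^2.\tag{6}
$$

**Proof.** By Lemma 1, the first and second derivatives of $f$ along vectors of $B$ are bounded by $M/k$ on $Q^+$. Apply Taylor's formula on the segment from $\pi_{\bar y}\xi$ to $\xi$, which lies in $Q^+$. Its direction is $St\in\|t\|_1B$, and $\|t\|_1^2\le k\|t\|_2^2$. □

The algorithm searches for the pair $(y(\xi),v(\xi))$ at a minimizer $\xi$. For $h\in\{h_0,h_0/2,\dots\}$, an *$h$-box* is a closed cube of side $2h$ in the regular partition of $[-2,2]^{2k}$. To the $h$-box $X$ with center $(\bar y,\bar v)$ we associate the problem

$$
\begin{aligned}\min\quad&\psi(\xi)=f(\pi_{\bar y}\xi)+M\bar v\cdot(y(\xi)-\bar y)+2kMh\,\|v(\pi_{\bar y}\xi)-\bar v\|_\infty\\&\xi\in Q,\qquad\|y(\xi)-\bar y\|_\infty\le h.\end{aligned}\tag{7}
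$$

Up to affine terms, the $2k$ functions whose maximum is $\psi$ are $(f\pm2kh\,\partial_{s_j}f)\circ\pi_{\bar y}$. By Lemma 2 and (4), problem (7) is convex for every $W$. For a sum it is a linear program.

Let $\eta_h=kMh^2$. We solve (7) to additive accuracy $\eta_h/2$, obtaining a feasible point $\xi_X$, and call $\psi(\xi_X)$ the *score* of $X$. The score is $+\infty$ if (7) is infeasible. For the analysis only, we call $X$ *good* if its score is at most $f_Q+7\eta_h$.

**Observation 5** *Suppose that $W\ge\omega$.*

*(i) If $\xi^*$ minimizes $f$ over $Q$, every $h$-box containing $(y(\xi^*),v(\xi^*))$ is good.*

*(ii) If $X$ is good, then $f(\xi_X)\le f_Q+8\eta_h$ and $\|v(\xi_X)-\bar v\|_\infty\le9h$.*

**Proof.** For $\xi$ feasible in (7), put $\delta(\xi)=\|v(\pi_{\bar y}\xi)-\bar v\|_\infty/h$. The last term of $\psi$ equals $2\delta\eta_h$, and

$$
\bigl|M(\bar v-v(\pi_{\bar y}\xi))\cdot(y(\xi)-\bar y)\bigr|\le\delta\eta_h.
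$$

Together with (6), this gives

$$
f+(\delta-\tfrac12)\eta_h\le\psi\le f+(3\delta+\tfrac12)\eta_h.
$$

In case (i), the point $\xi^*$ is feasible and (5) gives $\delta(\xi^*)\le2$. So the score is at most $f_Q+6.5\eta_h+0.5\eta_h$.

In case (ii), $f(\xi_X)+\delta(\xi_X)\eta_h\le f_Q+7.5\eta_h$. This bounds $f(\xi_X)$. Since $f(\xi_X)\ge f_Q$, it also gives $\delta(\xi_X)\le7.5$, and (5) completes the proof. □

At radius $h$ the algorithm retains at most

$$
R(h)=\left(\frac{11200\,k}{h_0h}\right)^k
$$

boxes.

**Algorithm `RankLFMP`**

**Initialization** Solve the easy cases of Section 2 directly. Otherwise, list the cells and take any vertex of $\Omega$ as the incumbent. For each cell and each $W\in\{2^{-J},\dots,2^{J+6}\}$, perform one *run* of Steps 0–3. After the last run, return the point of $P$ that corresponds to the incumbent.

**Step 0.** Compute $Q$, $k$, $S$ and $y$. If $k=0$, then $f$ is convex on $Q$ by Lemma 2. In that case minimize it to accuracy $\varepsilon W/110$, update the incumbent and end the run. If $k\ge1$, set $h=h_0$ and let $\mathcal F$ be the set of all $h_0$-boxes.

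**Step 1.** Compute the score of each $X\in\mathcal F$. Replace the incumbent by $\xi_X$ whenever this lowers the value of $f$.

**Step 2.** If $8\eta_h\le\varepsilon W/110$, end the run.

**Step 3.** Retain the $R(h)$ boxes of $\mathcal F$ with the lowest scores, or all of them if there are fewer. Split each retained box into $4^k$ boxes of half its side, and let these form the new set $\mathcal F$. Halve $h$ and return to Step 1.

## 4 The complexity of the algorithm

There are of order $h^{-2k}$ boxes of radius $h$. The next lemma shows that only of order $h^{-k}$ of them can be good.

**Lemma 3** *If $W\ge\omega$, at most $R(h)$ of the $h$-boxes scored in a run are good.*

**Proof.** Partition $[-2,2]^k$ into $(2/h_0)^k$ cubes of side $2h_0$. Consider two good $h$-boxes $X,X'$ whose projections on the first $k$ coordinates lie in the same cube. Write $\xi=\xi_X$, $\xi'=\xi_{X'}$, and

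$$
a=y(\xi')-y(\xi),\qquad w=v(\xi')-v(\xi).
$$

Let $\hat\xi\in Q$ be the midpoint of $\xi$ and $\xi'$, and let $\pi=\pi_{y(\hat\xi)}$. Since $\|a/2\|_\infty\le h_0$, we may apply (6) to both points:

$$
f(\xi)+f(\xi')\ge f(\pi\xi)+f(\pi\xi')+\frac M2\bigl(v(\pi\xi')-v(\pi\xi)\bigr)\cdot a-\frac M4\|a\|_2^2.
$$

The points $\pi\xi$ and $\pi\xi'$ lie in one fiber and have midpoint $\hat\xi$. So Lemma 2 gives $f(\pi\xi)+f(\pi\xi')\ge2f(\hat\xi)\ge2f_Q$. By (5),

$$
\bigl(v(\pi\xi')-v(\pi\xi)\bigr)\cdot a\ge w\cdot a-\|a\|_1^2/k\ge w\cdot a-\|a\|_2^2.
$$

By Observation 5, $f(\xi)+f(\xi')\le2f_Q+16kMh^2$. Combining these inequalities, we obtain

$$
w\cdot a\le32kh^2+\tfrac32\|a\|_2^2.\tag{8}
$$

We now follow Minty's idea. The vector $v(\xi_X)-3y(\xi_X)$ lies in $[-7,7]^k$, which we partition into $(14/h)^k$ cubes of side $h$. Suppose that the vectors of $X$ and $X'$ fall in the same one of these cubes as well. Then $\|w-3a\|_\infty\le h$, and so

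$$
w\cdot a=3\|a\|_2^2+(w-3a)\cdot a\ge\tfrac52\|a\|_2^2-\tfrac12kh^2.
$$

With (8), this yields $\|a\|_2\le6\sqrt k\,h$, and hence $\|w\|_\infty\le19\sqrt k\,h$. By Observation 5(ii), the centers of $X$ and $X'$ then differ by at most $37\sqrt k\,h$ in each coordinate.

The centers lie on a grid of spacing $2h$. Thus at most $(18.5\sqrt k+1)^{2k}\le(400k)^k$ good boxes share a given pair of cubes. The total number of good boxes is at most

$$
(2/h_0)^k\,(14/h)^k\,(400k)^k=R(h).\qquad\square
$$

We recall a standard consequence of the ellipsoid method [8]. Let a convex function be given on a rational polytope, and suppose that it is bounded there in absolute value by $2^\ell$. Suppose also that its value and a subgradient can be computed exactly in polynomial time at rational points of the polytope. Then a feasible rational point within $\eta$ of the minimum can be found in time polynomial in the size of the data, $\ell$ and $\log(1/\eta)$.

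**Theorem 1** *Let Assumption 1 hold and let $\varepsilon\in(0,1]$. Algorithm* `RankLFMP` *returns a point $\tilde x\in P$ with*

$$
f(\tilde x)-f_*\le\varepsilon(f^*-f_*).
$$

*If all numerators are nonnegative on $P$, then also $f(\tilde x)-f_*\le\varepsilon f_*$. The number of bit operations is at most*

$$
\left(\frac{\kappa\,p^{11}L}{\sqrt\varepsilon}\right)^{r-1}\mathrm{poly}\bigl(|I|,\log(1/\varepsilon)\bigr),
$$

*where the constant $\kappa$ and the polynomial do not depend on $p$ or $r$.*

**Proof.** We may take $\varepsilon$ to be a power of $2$. The incumbent is always feasible, so for correctness we may assume that $\Delta>0$.

By Observation 1, some run uses a cell containing a global minimizer $\xi^*$ and a guess with $55\Delta\le W<110\Delta$. By Observation 3, this run has $\xi^*\in Q$, $f_Q=f_*$ and $W\ge\omega$. If $k=0$, Step 0 gives an error of at most $\varepsilon W/110\le\varepsilon\Delta$.

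Let $k\ge1$. We claim that $\mathcal F$ always includes a box containing $(y(\xi^*),v(\xi^*))$. This is true initially, by (3) and Observation 4. Such a box is good by Observation 5(i). Good boxes have lower scores than all other boxes, and by Lemma 3 there are at most $R(h)$ of them. So Step 3 retains this box, and one of its parts contains the same point. This proves the claim. When the run ends, Observation 5(ii) shows that the incumbent has value at most $f_*+8\eta_h\le f_*+\varepsilon\Delta$.

We turn to the running time, and consider any run with $k\ge1$. The test in Step 2 is equivalent to

$$
1.76\cdot10^8\,k^2\mu^2h^2\le\varepsilon,
$$

which does not involve $W$. Since $p\ge2$ and $1/h_0\le3600p^4$, the final radius satisfies $1/h\le10^5p^4/\sqrt\varepsilon$.

The first set $\mathcal F$ has $(2/h_0)^{2k}\le R(h_0)$ boxes. Each later one has at most $4^kR(2h)=2^kR(h)$. Summing this geometric series, a run solves at most

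$$
2\left(\frac{22400\,k\cdot3600p^4\cdot10^5p^4}{\sqrt\varepsilon}\right)^k\le2\left(\frac{10^{13}p^9}{\sqrt\varepsilon}\right)^{r-1}
$$

problems of type (7). By Observation 2, there are at most $(2J+7)(6p^2L)^{r-1}$ runs.

Each problem (7) has rational data of size polynomial in $|I|$ and $\log(1/\varepsilon)$. Its objective is a maximum of $2k$ explicit convex rational functions, so values and subgradients can be computed exactly. By (2) and Lemma 1, the objective is bounded by a number of polynomial bit length. Each problem is therefore solved in polynomial time. The same holds for Step 0, and sorting the scores adds only a polynomial factor. □

In particular, `RankLFMP` is an FPTAS on every class of instances of bounded rank that satisfy Assumption 1, whatever the number of ratios.

## 5 Some extensions

We first cover the unbounded regions allowed in [6], then maximization, and finally the limits of approximation in value.

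### 5.1 Unbounded feasible regions

Here $f^*$ may be infinite, so we consider only approximation in value. We write $f_*$ for the infimum of $f$.

**Corollary 1** *Let $P$ be nonempty and possibly unbounded. Suppose that all $N_i$ and $D_i$ are positive on $P$, and that each ratio attains its minimum on $P$. Then a point that is $\varepsilon$-approximate in value can be found in time*

$$
\left(\frac{O\bigl(p^{13}(L+\log(1/\varepsilon))\bigr)}{\sqrt\varepsilon}\right)^{r-1}\mathrm{poly}\bigl(|I|,\log(1/\varepsilon)\bigr).
$$

**Proof.** Each $N_i$, each $D_i$ and each ratio is minimized at a vertex. So $N_i,D_i\ge2^{-L}$ and $N_i/D_i\ge2^{-2L}$ on $P$. At a vertex we have $f\le2^{2pL}$. Hence there is $x\in P$ with $f(x)\le\min\{2^{2pL},(1+\varepsilon)f_*\}$, and each ratio at $x$ is at most $2^{4pL}$.

Let $q=\lceil2^{2L}p/\varepsilon\rceil$ and $u_i=\lceil qN_i(x)/D_i(x)\rceil$. The polyhedron

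$$
\{x'\in P:\ qN_i(x')\le u_iD_i(x'),\ i=1,\dots,p\}
$$

contains $x$ and lies in the nonnegative orthant, so it has a vertex $x'$. This vertex satisfies $f(x')\le(1+\varepsilon/p)^pf(x)\le e^{2\varepsilon}f_*$.

Only $p$ of the defining rows can have entries larger than $\theta$, and those entries are at most $(q+u_i)\theta$. Cramer's rule therefore gives $\|x'\|_\infty\le2^{L'}$ for an explicit $L'=O(p^2(L+\log(1/\varepsilon)))$.

Add the constraints $x_j\le2^{L'}$ to $P$. The resulting polytope has the properties listed at the start of Section 2, with $O(L')$ in place of $L$. Theorem 1 returns a point of value at most $e^{3\varepsilon}f_*$. Replacing $\varepsilon$ by $\varepsilon/6$ completes the proof. □

### 5.2 The maximization problem

Let Assumption 1 hold. In both cases below, the running time is that of Theorem 1, with $r$ equal to the dimension spanned by the denominators.

**Sum**

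Applying Theorem 1 to $-f$ gives

$$
f^*-f(\tilde x)\le\varepsilon(f^*-f_*).
$$

If $f\ge0$ on $P$, the error is consequently at most $\varepsilon f^*$. This needs no restriction on the signs of the individual ratios.

**Product**

Suppose that the numerators are positive, and apply Theorem 1 to $1/f$. Multiplying the two guarantees by $f^*f(\tilde x)$ gives

$$
f^*-f(\tilde x)\le\varepsilon\min\Bigl\{f^*,\ \frac{f^*}{f_*}(f^*-f_*)\Bigr\}\le2\varepsilon\min\{f^*,\ f^*-f_*\}.
$$

The last inequality follows by considering the cases $f^*\le2f_*$ and $f^*>2f_*$ separately.

### 5.3 Sums with no sign requirement

Theorem 1 approximates these sums in range. For minimization, approximation in value is impossible unless P = NP, even when the objective is positive.

**Theorem 2** *Fix an integer $\alpha\ge1$. It is NP-hard to find $\tilde x\in P$ with $f(\tilde x)\le\alpha f_*$, even if Assumption 1 holds, $f$ is the difference of two nonnegative linear ratios, and $f\ge1$ on $P$.*

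**Proof.** Take a SUBSET SUM instance with positive integers $a_1,\dots,a_n$ and an integer target $\beta\in[0,\sum_ja_j]$. Let $P$ be the nonempty polytope

$$
\sum_ja_jx_j=\beta,\qquad0\le x_j\le1,\qquad\max\{0,x_i+x_j-1\}\le z_{ij}\le1\quad(i<j).
$$

In the spirit of [12], set $w_j=3^{j-1}$ and

$$
t=\sum_jw_jx_j,\qquad s=\sum_jw_j^2x_j+2\sum_{i<j}w_iw_jz_{ij}.
$$

On $P$ we have

$$
x_ix_j-z_{ij}\le\min\{x_ix_j,(1-x_i)(1-x_j)\}\le x_j(1-x_j).
$$

Since $w_j-2\sum_{i<j}w_i=1$, it follows that

$$
s-t^2\ge\sum_jw_jx_j(1-x_j)\Bigl(w_j-2\sum_{i<j}w_i\Bigr)\ge\sum_jx_j(1-x_j).\tag{9}
$$

Let $\bar a=\max_ja_j$ and $U=2\alpha\bar a3^n$, and define

$$
f=\frac{U(s+t)+t+1}{t+1}-\frac{Ut}{1}=1+U\,\frac{s-t^2}{t+1}.
$$

By (9), $f\ge1$ on $P$. If the instance has a solution $x\in\{0,1\}^n$, then choosing $z_{ij}=x_ix_j$ gives $f=1$.

Otherwise, rounding any feasible $x$ to a nearest binary vector changes $\sum_ja_jx_j$ by at least $1$. Thus $\sum_j\min\{x_j,1-x_j\}\ge1/\bar a$, and (9) gives $s-t^2\ge1/(2\bar a)$. As $t+1\le3^n$, we obtain $f\ge1+\alpha$ throughout $P$.

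Hence a point with $f(\tilde x)\le\alpha f_*$ decides the instance. □

## 6 Conclusions

Under Assumption 1, LFMP admits an FPTAS as soon as the denominators of a sum, or the numerators of a product, span a space of fixed dimension $r$. The exponent of $1/\varepsilon$ is $(r-1)/2$, up to logarithmic factors. For nonnegative numerators, one point meets both notions of approximation. For sums with arbitrary signs, minimization can be approximated in range but, unless P = NP, not in value.

Our constants are very large, and we have not tried to optimize the power of $p$, so we make no claim of practical efficiency. We have also not treated products whose numerators change sign. Both matters deserve further study.
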